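\documentclass{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\mean}[1]{\langle#1\rangle}
\newcommand{\LL}{\mathcal L_{r,s}}
\newcommand{\BB}{\mathcal B}
\newcommand{\TT}{\mathbb T}
\DeclareMathOperator{\spec}{sp}

\title{A sharp bandwidth threshold for the eigenvalue distribution of generic banded Toeplitz matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a fixed Laurent polynomial $b$, the eigenvalues of the Toeplitz matrix $T_n(b)$ are asymptotically distributed according to Hirschman's measure $\mu(b)$ on the Schmidt--Spitzer limit set. We determine how fast the bandwidth may grow with $n$ if this distribution law is to hold for generic complex symbols bounded by $1$. Let $r,s<n$ be the two bandwidths, and put $m=\min(r,s)$, $p=r+s$ and $\Xi=m^2\log(p/m)/n$. In every ball of such symbols of radius at least $e^{-\sqrt n}$, all but a fraction $e^{-\sqrt n}$ have an eigenvalue distribution within $C\,\Xi^{1/3}$ of $\mu(b)$, in a metric for weak convergence. The constant $C$ is absolute. Conversely, if $\Xi$ is bounded below and $n$ is large, the law fails on a whole ball of radius comparable to $e^{-p/m}$. When $p=o(n)$, the condition $\Xi\to0$ is therefore necessary and sufficient for the law to hold on most of every ball of radius $e^{-o(n/m)}$. For equal bandwidths the threshold is $\sqrt n$. The main tool is a lower bound for Toeplitz determinants that needs no quantitative separation of the roots of the symbol.
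\end{abstract}

\section{Introduction}

We consider the $n\times n$ Toeplitz matrix $T_n(b):=(b_{j-k})_{j,k=1}^n$ whose \emph{symbol} is a Laurent polynomial
\[
b(t)=\sum_{k=-r}^{s}b_kt^k,\qquad r,s\ge1,
\]
with complex coefficients. Let $\LL$ be the space of these symbols, normed by $\norm b:=\max_{\TT}|b|$, where $\TT$ is the unit circle. Volume in $\LL$ means Lebesgue measure on the coefficients. We call $b$ \emph{proper} if $b_{-r}b_s\neq0$, and we put
\[
p:=r+s,\qquad m:=\min(r,s).
\]
We write $D_n(b):=\det T_n(b)$, and $\mu_n(b)$ for the normalized counting measure of the eigenvalues of $T_n(b)$.

For a fixed proper symbol, the behavior as $n\to\infty$ is classical. Schmidt and Spitzer \cite{SS} proved that the spectra converge to the \emph{limit set}
\begin{equation}\label{limitset}
\Lambda(b)=\bigcap_{\rho>0}\spec T(b_\rho),\qquad b_\rho(t):=b(\rho t),
\end{equation}
where $T(b_\rho)$ is the infinite Toeplitz matrix. This set is a finite union of analytic arcs. Hirschman \cite{Hi} found the distribution of the eigenvalues on it. To state his result, take a proper $c\in\LL$, order the roots of $z^rc(z)$ so that $|z_1|\le\dots\le|z_p|$, and put $G(c):=|c_s\,z_{r+1}\cdots z_p|$. If $\mean{\cdot}_\rho$ denotes the mean over the circle $|z|=\rho$, then Jensen's formula gives
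\begin{equation}\label{Gmin}
\log G(c)=\min_{\rho>0}\,\mean{\log|c|}_\rho,
\end{equation}
and the minimum is attained exactly for $|z_r|\le\rho\le|z_{r+1}|$. Hirschman's theorem says that $\mu_n(b)$ converges weakly to a probability measure $\mu(b)$ on $\Lambda(b)$, and that
\begin{equation}\label{hirschman}
\int\log|\lambda-\zeta|\,d\mu(b)(\zeta)=\log G(b-\lambda),\qquad\lambda\notin\Lambda(b).
\end{equation}
See \cite[Chapter 11]{BG} for an exposition, and \cite{Wi,DK} for potential theoretic treatments.

Bucht and Christiansen \cite{BC} turned \eqref{limitset} into an algorithm whose advantage is greatest for symbols of high degree. They treat an example with $r=400$ and $s=1$, and point to degrees of $1000$ and more as feasible. This raises a question that the classical theorems do not answer. \emph{How large must $n$ be, in terms of $r$ and $s$, before the limit describes the eigenvalues of $T_n(b)$?}

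Since $T_n(b)$ differs from a circulant by a matrix of rank at most $p$, a natural guess is that $n\gg p$ suffices. This is so for Hermitian matrices, but not in general. Consider for instance the symbol with Bessel coefficients
\begin{equation}\label{bessel}
b(t)=\frac12\sum_{k=-r}^{r}J_k(r/8)\,t^k .
\end{equation}
We shall see that, for any fixed $A$ and all large $r$, the measure $\mu_n(b)$ stays away from $\mu(b)$ throughout the range $r<n\le Ar^2$. The same holds for all proper symbols in a ball around $b$ whose radius depends only on $A$.

To measure the discrepancy, let $dA$ be area measure on the disc $|\lambda|<2$, normalized to have mass one. For probability measures on the closed unit disc put
\[
d(\mu,\nu):=\int\Bigl|\int\log|\lambda-\zeta|\,d(\mu-\nu)(\zeta)\Bigr|\,dA(\lambda).
\]
The map $\zeta\mapsto\log|\cdot-\zeta|$ is continuous into $L^2(dA)$, and a measure is determined by its potential. Hence $d$ is a bounded metric that induces weak convergence. Our answer to the question is that the deciding quantity is
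\[
\Xi:=\frac{m^2\log(p/m)}{n}.
\]
Let $r,s<n$, and take any ball of radius at least $e^{-\sqrt n}$ inside the unit ball of $\LL$. We prove in Theorem \ref{main} that
\begin{equation}\label{headline}
d\bigl(\mu_n(b),\mu(b)\bigr)\le C\,\Xi^{1/3}
\end{equation}
for all $b$ in this ball outside a set of relative volume $e^{-\sqrt n}$, with an absolute constant $C$. In the other direction, we prove in Theorem \ref{sharp} that if $\Xi$ is bounded below and $n$ is large, then the distance is bounded below on a whole ball of radius comparable to $e^{-p/m}$. For $p=o(n)$ the two results give a necessary and sufficient condition (Corollary \ref{iff}).

For $r=s$ the threshold is thus at bandwidth $\sqrt n$. When $p=o(\sqrt n)$, every proper symbol with $\norm b\le1/2$ obeys its own limit law after a random perturbation of size $e^{-\sqrt n}$ that preserves both the band and the Toeplitz structure (Corollary \ref{everysymbol}). At the other extreme, if $m=o(\sqrt{n/\log n})$, then $\Xi\to0$ even when the band fills one triangle of the matrix. In this last range some exceptional set is unavoidable (Example \ref{exception}). We do not know whether it is needed when $p=o(n)$.

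\subsection{Previous work on finite $n$ and growing bandwidth}

Precise finite-$n$ results are available for a fixed symbol under separation assumptions on the roots. Bogoya and Grudsky \cite{BoGr} treat eigenvalues near simple points of $\Lambda(b)$, and de Bruijn and Hiltunen \cite{dBH} give corrections of all orders when $\Lambda(b)$ is real. The constants in these results depend on the symbol. In the physics literature the limit set is also used with bandwidths as large as $n-1$, see e.g.\ \cite{SKP}.

Growing bandwidths have been treated rigorously after adding noise to all entries of the matrix, notably by O'Rourke and Wood \cite{OW}; see \cite{BPZ} for fixed bandwidth. Such noise changes the answer: the limit is the distribution of $b$ on $\TT$, in place of $\mu(b)$. We are not aware of an earlier estimate of the distance between $\mu_n(b)$ and $\mu(b)$ for general complex symbols that is uniform in the bandwidth.

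The difficulty is to bound $D_n(b-\lambda)$ from below. The classical argument writes it as a sum of $\binom pr$ terms, one of which dominates once $|z_r/z_{r+1}|^n$ is small enough. When $p$ grows, many roots can have almost the same modulus, and the terms can cancel. We instead remove the roots one at a time, and show that the determinant can drop sharply in one step only if its logarithmic gradient is large.

Several ingredients are borrowed. The expression of banded Toeplitz determinants as Schur polynomials is well known \cite{BD,Al}, and Basak and Zeitouni \cite{BZ} used it for lower bounds at fixed bandwidth. The pair of polynomials in the proof of Proposition \ref{step} is a fundamental system in the spirit of Heinig and Rost \cite{HR}. Deforming the contour in Heine's integral, as in Section \ref{secsharp}, is an idea that we take from Johansson's work on random unitary matrices \cite{Jo}.

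\subsection{Outline}

In Section \ref{secupper} we bound $D_n$ from above for every symbol, and in Section \ref{seclower} we prove the lower bound. In Section \ref{secmain} we combine them to obtain \eqref{headline}. Section \ref{secsharp} shows that the threshold is sharp, and Section \ref{secconc} contains concluding remarks.

\section{A geometric upper bound}\label{secupper}

Replacing $b(t)$ by $b(1/t)$ transposes $T_n(b)$ and interchanges $r$ and $s$. In all proofs, and in the auxiliary statements, we therefore assume that
\[
m=r\le s .
\]
The letter $C$ denotes absolute constants that may change from line to line. We write $\norm f_\rho:=\max_{|z|=\rho}|f(z)|$. For a polynomial $P$ of degree at most $p$ we freely use Bernstein's inequalities $\norm{zP'}_\rho\le p\norm P_\rho$ and $\norm P_{R\rho}\le R^p\norm P_\rho$, $R\ge1$. The latter implies $\norm h_{R\rho}\le\max(R,1/R)^p\norm h_\rho$ for $h\in\LL$ and $R>0$.

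We also need two classical facts. Heine's formula (see \cite{BD}) states that
\begin{equation}\label{heine}
D_n(f)=\mathbb E\prod_{j=1}^nf(e^{i\theta_j}),
\end{equation}
where $(\theta_1,\dots,\theta_n)\in[0,2\pi]^n$ has density $\frac1{n!(2\pi)^n}\prod_{j<k}|e^{i\theta_j}-e^{i\theta_k}|^2$. The strong Szeg\H o theorem, in which the convergence is monotone (see \cite[Section 2.1 and Chapter 6]{Si}), gives
\begin{equation}\label{szego}
D_n(e^g)\le\exp\Bigl(n\hat g_0+\sum_{k\ge1}k|\hat g_k|^2\Bigr)
\end{equation}
for all $n$ and all smooth real functions $g$ on $\TT$.

For a proper $b$ with $\norm b\le1$ we abbreviate
\[
u_n(\lambda):=\frac1n\log|D_n(b-\lambda)|,\qquad U(\lambda):=\log G(b-\lambda).
\]
Both $\mu_n(b)$ and $\mu(b)$ are supported in the closed unit disc, so \eqref{hirschman} gives
\begin{equation}\label{potentials}
d(\mu_n(b),\mu(b))=\int|u_n-U|\,dA,\qquad\int U^2\,dA\le C .
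\end{equation}

The natural circle to work on is one that attains the minimum in \eqref{Gmin}. For a proper $c$, let $\rho(c)$ be the point of $[|z_r|,|z_{r+1}|]$ closest to $1$, and put
\[
\Theta(c):=\bigl\langle\log^+(|c|/G(c))\bigr\rangle_{\rho(c)},\qquad K(c):=\norm c_{\rho(c)}/G(c)\ge1 .
\]
A symbol of high degree can be very large off the unit circle. Our first observation is that, for most $\lambda$, it is of moderate size in mean on the optimal circle, whatever the degree.

\begin{lemma}\label{theta}
If $b$ is proper and $\norm b\le1$, then
\[
\int\bigl(\Theta(b-\lambda)+|\log\rho(b-\lambda)|\bigr)\,dA(\lambda)\le C .
\]
\end{lemma}

\begin{proof}
The functions $\Phi_\lambda(x):=\mean{\log|b-\lambda|}_{e^x}$ and $\Psi(x):=\mean{\log^+|b|}_{e^x}$ are convex. The first is piecewise linear with integer slopes, $\Phi_\lambda(0)\le\log3$, and its minimizer closest to $0$ is $x_\lambda:=\log\rho(b-\lambda)$. Hence $|x_\lambda|\le\log3-U(\lambda)$. Also
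\[
\Theta(b-\lambda)\le\Psi(x_\lambda)+\log4+|U(\lambda)| .
\]
By \eqref{potentials}, it suffices to show that the set where $\Psi(x_\lambda)>L$ has measure at most $Ce^{-L}$ for each $L>0$.

Since $\Psi(0)=0$ and $\Psi(\pm\infty)=\infty$, there are $x_-<0<x_+$ with $\Psi(x_\pm)=L$. If $\Psi(x_\lambda)>L$, then $x_\lambda\notin[x_-,x_+]$. By convexity, $\Phi_\lambda(x)\le\Phi_\lambda(0)\le\log 3$ for $x=x_-$ or for $x=x_+$. For this $x$ we have $\mean{\log^+|b-\lambda|}_{e^x}\ge L-\log4$, and therefore $\mean{\log^+(1/|b-\lambda|)}_{e^x}\ge L-\log12$. Jensen's inequality gives
\[
\bigl\langle\max(1,|b-\lambda|^{-1})\bigr\rangle_{e^x}\ge e^L/12 .
\]
For each of the two fixed values $x_\pm$, the left-hand side has $dA$-integral at most $C$. Markov's inequality completes the proof.
\end{proof}

The function $\log|c|$ may be rough on the optimal circle, but it has a smooth majorant on a slightly smaller one. Write $\rho,G,\Theta$ for $\rho(c),G(c),\Theta(c)$, let $\kappa>0$, and let $g(\theta)$ be the Poisson integral of $\log(|c_\rho|/G)$ at the point $e^{-\kappa+i\theta}$. The positive and negative parts of $\log(|c_\rho|/G)$ both have mean $\Theta$ on $\TT$. The Poisson kernel is at most $\coth(\kappa/2)\le1+2/\kappa$, and $\log|t^rc_\rho(t)|$ is subharmonic in the unit disc. Consequently
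\begin{equation}\label{majorant}
|c(\rho e^{-\kappa+i\theta})|\le Ge^{r\kappa+g(\theta)},\qquad
\hat g_0=0,\qquad|\hat g_k|\le2\Theta e^{-\kappa|k|},\qquad|g|\le(1+2/\kappa)\Theta .
\end{equation}
Only the smaller bandwidth $r$ appears here.

\begin{prop}\label{upper}
For every proper $c$,
\[
\frac1n\log|D_n(c)|\le\log G(c)+2\Bigl(\frac{r^2\Theta(c)^2}{n}\Bigr)^{1/3},\qquad
\log K(c)\le3\sqrt p\,\bigl(1+\Theta(c)\bigr).
\]
In particular, $\int(u_n-U)^+\,dA\le C(r^2/n)^{1/3}$ for every proper $b$ with $\norm b\le1$.
\end{prop}

\begin{proof}
Rescaling the variable changes $T_n(c)$ by a diagonal similarity. Thus \eqref{heine}, \eqref{szego} and \eqref{majorant} give
\[
\log|D_n(c)|\le n\log G+nr\kappa+4\Theta^2\sum_{k\ge1}ke^{-2\kappa k}\le n\log G+nr\kappa+\frac{\Theta^2}{\kappa^2}.
\]
Letting $\kappa^3\to\Theta^2/(nr)$ proves the first bound. Bernstein's inequality for $t^rc_\rho(t)$ and \eqref{majorant} give $\log K\le p\kappa+(1+2/\kappa)\Theta$, and $\kappa=p^{-1/2}$ proves the second. The last assertion follows from Lemma \ref{theta}.
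\end{proof}

As in Tilli's theorem \cite{Ti}, an upper bound alone is enough when the limit is thin and does not separate the plane.

\begin{corollary}
Let $b^{(n)}$ be proper symbols with $\norm{b^{(n)}}\le1$ and $m=o(\sqrt n)$. Suppose that $\mu(b^{(n)})$ converges weakly to a measure $\mu$ whose support has area zero and connected complement. Then $\mu_n(b^{(n)})\to\mu$ weakly.
\end{corollary}

\begin{proof}
Let $\nu$ be a subsequential limit and put $h(\lambda):=\int\log|\lambda-\zeta|\,d(\nu-\mu)(\zeta)$. This function is subharmonic off the support of $\mu$, and harmonic for $1<|\lambda|\le\infty$ with $h(\infty)=0$. By Proposition \ref{upper}, $h\le0$ almost everywhere in $|\lambda|<2$, and hence everywhere off the support. By the maximum principle $h$ vanishes there. So $h=0$ almost everywhere, and $\nu=\mu$.
\end{proof}

The majorant also shows that $\mu(b)$ is stable under perturbations that are exponentially small in the bandwidth.

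\begin{prop}\label{stable}
Let $b,\tilde b$ be proper symbols in the unit ball of $\LL$ with $\norm{b-\tilde b}\le e^{-Lp}$, where $L\ge1$. Then $d(\mu(b),\mu(\tilde b))\le CL^{-1/4}$.
\end{prop}

\begin{proof}
Put $V(\lambda):=1+\Theta(b-\lambda)+|\log\rho(b-\lambda)|+|U(\lambda)|$, and define $\tilde U$ and $\tilde V$ in the same way from $\tilde b$. Apply \eqref{majorant} to $c=b-\lambda$ with $\kappa=1/(p\sqrt L)$. On the circle of radius $\rho e^{-\kappa}$ the majorant is at least $\exp(U-3\Theta/\kappa)$, while $|b-\tilde b|\le\exp(p(|\log\rho|+\kappa-L))$. The ratio of $|b-\tilde b|$ to the majorant is therefore at most $\exp(p(3\sqrt L\,V-L))$. If $V\le\sqrt L/6$, then \eqref{Gmin} gives
\[
\tilde U\le U+r\kappa+e^{-L/2}\le U+2L^{-1/2}.
\]
By symmetry, $|U-\tilde U|\le2L^{-1/2}$ wherever $V,\tilde V\le\sqrt L/6$. The remaining set has measure at most $CL^{-1/2}$ by Lemma \ref{theta}. It contributes at most $CL^{-1/4}$ by \eqref{potentials} and the Cauchy--Schwarz inequality.
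\end{proof}

\section{An algebraic lower bound}\label{seclower}

All losses in this section are measured in powers of
\[
\Gamma:=(p/r)^r .
\]
Note that $2^r\le\Gamma$ and $p\le\Gamma^2$, so constants and powers of $p$ and $e^r$ can be absorbed in $\Gamma^C$. We shall lose a factor $\Gamma^C$ in each of $r$ steps. This is the source of the threshold, since $r\log\Gamma=n\,\Xi$. We begin with two elementary facts.

\begin{lemma}\label{poly}
\begin{enumerate}
\item[(i)] If $P$ is a polynomial of degree at most $p$ and $P(a)=0$, then $\max(1,|a|)\,\norm{P/(z-a)}\le p\norm P$.
\item[(ii)] If $P_1,P_2$ are nonzero polynomials of degree at most $2r$, then there is $R\in[1,1+r/p]$ such that $\norm{P_i}_R\le\Gamma^C\min_{|z|=R}|P_i(z)|$ for $i=1,2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $|a|\le1$, then $P(z)/(z-a)$ is the mean of $P'$ over the segment $[a,z]$, and Bernstein's inequality applies. If $|a|>1$, apply this to $z^pP(1/z)$ and its root $1/a$.

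(ii) A root $a$ contributes at most the factor $(R+|a|)/\bigl|R-|a|\bigr|\ge1$ to the ratio between maximum and minimum. The logarithm of this factor has mean at most $\log(Cp/r)$ over $R\in[1,1+r/p]$, uniformly in $a$. There are at most $4r$ roots in all, so for some $R$ the product of all the factors is at most $(Cp/r)^{4r}\le\Gamma^C$.
\end{proof}

The next lemma is the core of the argument. A general polynomial in two variables is far from determined by a few derivatives on the diagonal. A polynomial of rank two, however, is controlled by them.

\begin{lemma}\label{ranktwo}
Let $A_1\ne0$ and $A_2$ be polynomials of degree at most $k\le r$, let $B_1,B_2$ be polynomials of degree at most $s$, and let $N>k$ be an integer. Put
\begin{gather*}
\Omega(z,w):=A_1(z)B_2(w)-A_2(z)B_1(w),\\
Q(z):=\Omega(z,z),\qquad H(z):=N\Omega_w(z,z)-z\,\Omega_{zw}(z,z),
\end{gather*}
where subscripts denote partial derivatives. Then
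\[
\max_{|z|,|w|\le1}|\Omega(z,w)|\le N\Gamma^C\bigl(\norm Q+\norm H\bigr).
\]
\end{lemma}

\begin{proof}
Put $\beta(z,w):=A_1(z)A_2(w)-A_2(z)A_1(w)$, $W:=A_1A_2'-A_1'A_2$, $\phi:=B_1/A_1$ and $\chi:=Q/A_1$. Substituting $B_2=\phi A_2+\chi$ gives
\begin{equation}\label{split}
\Omega(z,w)=\phi(w)\beta(z,w)+A_1(z)\chi(w).
\end{equation}
On the diagonal we have $\beta=\beta_{zw}=0$ and $\beta_w=-\beta_z=W$. Hence
\begin{equation}\label{Hformula}
H=W\,(N\phi+z\phi')+(NA_1-zA_1')\,\chi'.
\end{equation}

Choose $R$ by Lemma \ref{poly}(ii) for $A_1$ and $W$, or for $A_1$ alone if $W=0$. Multiplying $A_1,B_1$ by a constant and dividing $A_2,B_2$ by it, we may assume that $\norm{A_1}_R=1$. Then $|A_1|\ge\Gamma^{-C}$ on the circle $|z|=R$. Since $R^p\le e^r$, Bernstein's inequalities give
\[
\norm H_R\le\Gamma^C\norm H,\qquad\norm\chi_R+\norm{\chi'}_R\le\Gamma^C\norm Q,\qquad\norm{NA_1-zA_1'}_R\le2N .
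\]
As $|W|\ge\Gamma^{-C}\norm W_R$ on the circle, \eqref{Hformula} yields
\begin{equation}\label{product}
\norm W_R\,\norm{N\phi+z\phi'}_R\le N\Gamma^C\bigl(\norm Q+\norm H\bigr).
\end{equation}

Now expand $A_2/A_1$ and $\phi$ in Laurent series near this circle. The operators $z\frac d{dz}$ and $N+z\frac d{dz}$ multiply $z^j$ by the integers $j$ and $N+j$. By Parseval's identity, there are constants $\alpha_1,\alpha_2$ with
\[
\bigl\langle|A_2/A_1-\alpha_1|^2\bigr\rangle_R^{1/2}\le\norm{zW/A_1^2}_R,\qquad
\bigl\langle|\phi-\alpha_2z^{-N}|^2\bigr\rangle_R^{1/2}\le\norm{N\phi+z\phi'}_R .
\]
Multiplication by $A_1$ does not increase the left-hand sides. The function $z^{-N}A_1$ contains only negative powers, because $N>k$, so it is orthogonal to $B_1$. The maximum of a polynomial of degree at most $p$ on a circle is at most $\sqrt{p+1}$ times its quadratic mean. We conclude that
\[
\norm{A_2-\alpha_1A_1}_R\le\Gamma^C\norm W_R,\qquad\norm{B_1}_R\le\Gamma^C\norm{N\phi+z\phi'}_R .
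\]
Replacing $A_2$ by $A_2-\alpha_1A_1$ does not change $\beta$. So for $|z|=|w|=R$, the first term in \eqref{split} is at most $\Gamma^C$ times the left-hand side of \eqref{product}. The second term is at most $\Gamma^C\norm Q$. The maximum principle completes the proof.
\end{proof}

We now pass to determinants. For $q=k+s$ variables, $k\ge0$, put $N:=n+k$ and
\begin{equation}\label{schur}
S(z_1,\dots,z_q):=\frac{\det(z_j^{\,e})_{1\le j\le q,\;e\in\mathcal E}}{\det(z_j^{\,e})_{1\le j\le q,\;0\le e<q}},\qquad
\mathcal E:=\{0,\dots,k-1\}\cup\{N,\dots,N+s-1\}.
\end{equation}
This is the Schur polynomial of the rectangular partition $(n^s)$, see \cite[Section I.3]{Ma}. It is nonzero, symmetric, homogeneous of degree $ns$, and of degree at most $n$ in each variable. For $k=0$ it equals $(z_1\cdots z_s)^n$. For $k\ge1$, setting a variable equal to zero is the same as omitting it. By the dual Jacobi--Trudi identity, a proper $c$ with roots $z_1,\dots,z_p$ satisfies
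\begin{equation}\label{DS}
|D_n(c)|=|c_s|^n\,|S(z_1,\dots,z_p)| .
\end{equation}
We estimate what happens when one variable is omitted, writing $\partial_j:=\partial/\partial z_j$.

\begin{prop}\label{step}
Let $1\le k\le r$ and $q=k+s$. Let $z_1,\dots,z_q$ be distinct and nonzero, with $S:=S(z_1,\dots,z_q)\ne0$. Let $\widehat S$ be the value obtained by omitting $z_k$, and put $Q(z):=\prod_j(z-z_j)$ and $\varrho:=|z_k|$. Then
\[
\Bigl|\frac{\widehat S}{S}\Bigr|\le n\,\Gamma^C\,\frac{\norm Q_\varrho}{\exp\mean{\log|Q|}_\varrho}\,\Bigl(1+\sum_{j=1}^q\Bigl|\frac{z_j\partial_jS}{S}\Bigr|\Bigr).
\]
\end{prop}

\begin{proof}
By homogeneity we may assume that $\varrho=1$. Let $\mathcal V$ be the span of the monomials $z^e$, $e\in\mathcal E$. It consists of the polynomials $A+z^NB$ with $\deg A<k$ and $\deg B<s$. By \eqref{schur}, interpolation from $\mathcal V$ at $z_1,\dots,z_q$ is uniquely solvable.

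Subtract from $z^k$ and from $z^{N+s}$ their interpolants. This gives two polynomials $g_i=A_i+z^NB_i$, $i=1,2$, that vanish at all the $z_j$. Here $A_1$ is monic of degree $k$, $B_2$ is monic of degree $s$, $\deg A_2<k$ and $\deg B_1<s$. Define $\Omega$ and $H$ as in Lemma \ref{ranktwo}. The polynomial $\Omega(z,z)$ is monic of degree $q$. It vanishes at each $z_j$, because $A_i(z_j)=-z_j^NB_i(z_j)$. Hence $\Omega(z,z)=Q(z)$.

Let $F_j(z)$ be the value of $S$ when $z_j$ is replaced by $z$. We claim that
\begin{equation}\label{identity}
\frac{Q(z)F_j(z)}{S}=\Omega(z,z_j)+\Bigl(\frac z{z_j}\Bigr)^N\Omega(z_j,z).
\end{equation}
Divide both sides by $z-z_j$. The left-hand side becomes an element of $\mathcal V$ by \eqref{schur}. So does the right-hand side, since $\Omega(z,z_j)$ and $\Omega(z_j,z)$ both vanish at $z=z_j$. Both quotients vanish at $z_l$ for $l\neq j$, since the right-hand side of \eqref{identity} equals $B_2(z_j)g_1(z)-B_1(z_j)g_2(z)$. At $z_j$ both take the value $Q'(z_j)=(\Omega_z+\Omega_w)(z_j,z_j)$. Uniqueness of interpolation proves \eqref{identity}.

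Differentiating \eqref{identity} twice at $z=z_j$ gives
\[
Q''+2Q'\,\frac{\partial_jS}S=\Omega_{zz}+\Omega_{ww}+\frac{2N}{z_j}\Omega_w ,
\]
with everything evaluated at $z=w=z_j$. Since $Q''=\Omega_{zz}+2\Omega_{zw}+\Omega_{ww}$, this says that $H(z_j)=Q'(z_j)\,z_j\partial_jS/S$. As $\deg H<q$, Lagrange interpolation gives
\[
H(z)=\sum_{j=1}^q\frac{Q(z)}{z-z_j}\,\frac{z_j\partial_jS}{S}.
\]
By Lemmas \ref{poly}(i) and \ref{ranktwo}, and since $N\le n\Gamma$,
\[
\max_{|z|,|w|\le1}|\Omega(z,w)|\le n\,\Gamma^C\norm Q\Bigl(1+\sum_j\Bigl|\frac{z_j\partial_jS}{S}\Bigr|\Bigr).
\]
Finally, take $j=k$ in \eqref{identity}. As $|z_k|=1$, the function $|QF_k/S|$ is bounded on $\TT$ by twice this maximum. Average its logarithm over $\TT$, and use $\log|\widehat S|=\log|F_k(0)|\le\mean{\log|F_k|}_1$.
\end{proof}

We apply this to the $r$ smallest roots of a symbol, starting with the largest of them. For a proper $c$ with ordered roots $z_1,\dots,z_p$, put
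\[
S_k:=S(z_1,\dots,z_k,z_{r+1},\dots,z_p),\qquad0\le k\le r .
\]
Call $c$ \emph{regular} if its roots have distinct moduli and no $S_k$ vanishes. Almost every symbol is regular. For regular $c$ define
\[
X(c):=1+\sum_{k=1}^r\sum_j\Bigl|\frac{z_j\partial_jS_k}{S_k}\Bigr|,
\]
where $j$ runs over the variables that occur in $S_k$.

\begin{theorem}\label{lower}
Every regular $c\in\LL$ satisfies
\[
|D_n(c)|\ge G(c)^n\,\bigl(n\,\Gamma^CK(c)X(c)\bigr)^{-r}.
\]
\end{theorem}

\begin{proof}
Write $c=c_sz^{-r}Q_-Q_+$, where $Q_-:=\prod_{j\le r}(z-z_j)$ and $Q_+:=\prod_{j>r}(z-z_j)$, and let $\rho=\rho(c)$. Apply Lemma \ref{poly}(ii) to $Q_-(\rho z)$. On the resulting circle $|z|=R\rho$ we have $|Q_-(z)|\ge\Gamma^{-C}\norm{Q_-}_{R\rho}\ge\Gamma^{-C}|z|^r$. Therefore
\[
|c_s|\,\norm{Q_+}_\rho\le|c_s|\,\norm{Q_+}_{R\rho}\le\Gamma^C\norm c_{R\rho}\le\Gamma^Ce^r\norm c_\rho .
\]
Since $G(c)=|c_sQ_+(0)|$, this gives $\norm{Q_+}_\rho/|Q_+(0)|\le\Gamma^CK(c)$.

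For $1\le k\le r$, put $Q:=Q_+\prod_{j\le k}(z-z_j)$ and $\varrho:=|z_k|\le\rho$. Then
\[
\norm Q_\varrho\le(2\varrho)^k\norm{Q_+}_\rho,\qquad\exp\mean{\log|Q|}_\varrho=\varrho^k|Q_+(0)| .
\]
Proposition \ref{step} now gives $|S_{k-1}/S_k|\le n\Gamma^CK(c)X(c)$. Multiply these $r$ inequalities, and use \eqref{DS} and $|c_s|^n|S_0|=G(c)^n$.
\end{proof}

\section{Convergence speed for generic symbols}\label{secmain}

It remains to control $X$. In each root separately, $X$ is made up of logarithmic derivatives of polynomials, and these are locally integrable in the plane.

\begin{lemma}\label{meanX}
Let $\BB$ be a ball of radius $\sigma\le1$ contained in $\{c\in\LL:\norm c\le3\}$. The mean of $X$ over $\BB$ is at most $Cnp^4/\sigma$.
\end{lemma}

\begin{proof}
Let $\BB^+$ be the concentric ball of radius $\sigma(1+1/p)$. Its volume is $(1+1/p)^{2p+2}\le e^3$ times that of $\BB$. We parametrize symbols as $c=az^{-r}\prod_{i=1}^p(z-w_i)$, with no ordering of the roots. This map is $p!$-to-one outside a null set, and its real Jacobian is $|a|^{2p}\prod_{i<j}|w_i-w_j|^2$. Write $X=1+X_1+\dots+X_p$, where $X_i$ collects the derivatives with respect to $w_i$.

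Fix $a$ and all roots except $w:=w_i$. Call the fixed roots $v_1,\dots,v_{p-1}$, in order of increasing modulus. If $w$ occurs in $S_k$, then $S_k$ is one of
\[
S(v_1,\dots,v_{k-1},w,v_r,\dots,v_{p-1}),\qquad S(v_1,\dots,v_k,w,v_{r+1},\dots,v_{p-1}).
\]
For almost all choices of the $v_j$, these are nonzero polynomials in $w$ of degree at most $n$. Hence there is a list $Z$ of at most $2rn$ points, independent of $w$, such that
\[
X_i\le\sum_{\zeta\in Z}\frac{|w|}{|w-\zeta|}.
\]
Let $E$ and $E^+$ be the sets of $w$ for which $c\in\BB$ and $c\in\BB^+$. Put $\eta:=\sigma/(12p^2)$ and $\mathcal J(w):=\prod_j|w-v_j|^2$. We claim that for each $\zeta\in\mathbb C$, with integrals taken with respect to area,
\begin{equation}\label{onevar}
\int_E\frac{|w|}{|w-\zeta|}\,\mathcal J\le\frac3\eta\int_{E^+}\mathcal J .
\end{equation}

The part of $E$ where $|w-\zeta|\ge\eta|w|$ contributes at most $\eta^{-1}\int_E\mathcal J$. The remaining part lies in the disc $\Delta:=\{|w-\zeta|\le2\eta|\zeta|\}$. Suppose that this part contains a point $w^0$. Every $w\in\Delta$ then satisfies $|w-w^0|\le4\eta|w^0|$. By Lemma \ref{poly}(i), moving the root from $w^0$ to $w$ changes the symbol by at most $4\eta\cdot3p=\sigma/p$ in norm. Thus $\Delta\subset E^+$.

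The means of $\mathcal J$ over circles centered at $\zeta$ increase with the radius, while $1/|w-\zeta|$ decreases. The mean of $1/|w-\zeta|$ over $\Delta$ is $1/(\eta|\zeta|)$, and $|w|\le2|\zeta|$ on $\Delta$. Chebyshev's integral inequality therefore gives
\[
\int_\Delta\frac{|w|}{|w-\zeta|}\,\mathcal J\le\frac2\eta\int_\Delta\mathcal J ,
\]
which proves \eqref{onevar}. Sum over $\zeta\in Z$, integrate over the fixed variables, and sum over $i$. The mean of $X$ over $\BB$ is at most $1+p\cdot2rn\cdot3e^3/\eta\le Cnp^4/\sigma$.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property. Let $1\le r,s<n$, let $\BB$ be any ball of radius $\sigma$ contained in the unit ball of $\LL$, and let $0<\epsilon<1$. Then
\[
d\bigl(\mu_n(b),\mu(b)\bigr)\le C\Bigl(\frac{m^2\log(p/m)}{n}\Bigr)^{1/3}+C\,\frac mn\log\frac1{\sigma\epsilon}
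\]
for all $b\in\BB$ outside a set of volume at most $\epsilon\operatorname{vol}\BB$. In particular, \eqref{headline} holds outside such a set if $\sigma,\epsilon\ge e^{-\sqrt n}$.
\end{theorem}

\begin{proof}
Since $d$ is bounded, we may assume that $\Xi\le1$. Put $Y(b):=\int X(b-\lambda)\,dA(\lambda)$. Lemma \ref{meanX} applies to each ball $\BB-\lambda$, and $p\le2n$, so the mean of $Y$ over $\BB$ is at most $Cn^5/\sigma$. Hence, outside a set of volume $\epsilon\operatorname{vol}\BB$, the symbol $b$ is proper, $b-\lambda$ is regular for almost every $\lambda$, and $Y(b)\le Cn^5/(\sigma\epsilon)$.

Fix such a $b$. Lemma \ref{theta} and Proposition \ref{upper} give $\int\log K(b-\lambda)\,dA\le C\sqrt n$. Theorem \ref{lower} and Jensen's inequality then yield
\[
\int(U-u_n)^+\,dA\le\frac rn\bigl(\log n+C\log\Gamma+C\sqrt n+\log Y(b)\bigr)
\le C\Bigl(\Xi+\frac r{\sqrt n}+\frac rn\log\frac1{\sigma\epsilon}\Bigr).
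\]
By Proposition \ref{upper}, $\int(u_n-U)^+\,dA\le C(r^2/n)^{1/3}$. Since $r^2/n\le\Xi/\log2$ and $\Xi\le1$, adding the two bounds proves the estimate. If $\sigma,\epsilon\ge e^{-\sqrt n}$, its last term is at most $Cr/\sqrt n\le C\,\Xi^{1/3}$.
\end{proof}

For bandwidths below $\sqrt n$, the balls can be taken so small that the limit measure is essentially constant on them. This gives a statement about an arbitrary given symbol.

\begin{corollary}\label{everysymbol}
Let $r,s$ depend on $n$ with $p=o(\sqrt n)$, and let $b^{(n)}\in\LL$ be any proper symbols with $\norm{b^{(n)}}\le1/2$. If $\xi^{(n)}$ is uniformly distributed in the unit ball of $\LL$, then almost surely
\[
d\Bigl(\mu_n\bigl(b^{(n)}+e^{-\sqrt n}\xi^{(n)}\bigr),\ \mu\bigl(b^{(n)}\bigr)\Bigr)\to0 .
\]
\end{corollary}

\begin{proof}
We have $\Xi\le p^2/n\to0$. Apply Theorem \ref{main} with $\sigma=\epsilon=e^{-\sqrt n}$, the Borel--Cantelli lemma, and Proposition \ref{stable} with $L=\sqrt n/p$.
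\end{proof}

\begin{example}\label{exception}
The exceptional set in Theorem \ref{main} cannot be removed in the whole range $r,s<n$. Let $b(t)=(t^{-1}+t^s)/2$ and $n=2s+1$, so that $\Xi\to0$ as $s\to\infty$. If $\omega^{s+1}=1$, then $b(\omega t)=\omega^{-1}b(t)$. The nonzero eigenvalues therefore come in groups of $s+1$, and at least $s\ge n/3$ eigenvalues are zero. This gives $u_n(\lambda)\le\frac13\log|\lambda|+\log2$ for $|\lambda|\le1$. On the other hand, the product of the roots of $1-2\lambda z+z^{s+1}$ has modulus one, so $U(\lambda)\ge-\log2$. Hence $d(\mu_n(b),\mu(b))$ is bounded below.
\end{example}

\section{Sharpness of the threshold}\label{secsharp}

Formulas \eqref{limitset} and \eqref{Gmin} optimize over circles centered at the origin. In Heine's integral one may use other contours as well, at a price proportional to $n^2$ times their Dirichlet energy. For a fixed symbol this price is prohibitive as $n\to\infty$. We now show that, once $\Xi$ is bounded below, a slightly noncircular contour can do better than every circle.

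\begin{theorem}\label{sharp}
For each $\delta>0$ there are $\gamma>0$ and $n_0$ with the following property. Suppose that $n\ge n_0$, $1\le r,s<n$ and $m^2\log(p/m)\ge\delta n$. Then the unit ball of $\LL$ contains a ball of radius $\gamma e^{-p/m}$ in which every proper symbol satisfies $d(\mu_n(b),\mu(b))\ge\gamma$.
\end{theorem}

\begin{proof}
Throughout, $n$ is large in terms of $\delta$, and all $o(\cdot)$ terms are uniform in the other parameters. Put
\[
M:=\min\bigl(\lfloor p/r\rfloor,\lfloor n^{0.01}\rfloor\bigr),\qquad
\ell:=\sum_{k=1}^{M-1}\frac1k,\qquad
\tau:=\min\Bigl(\frac12,\frac{\delta}{3200}\Bigr),\qquad\epsilon:=\frac\tau{2000}.
\]
Since $2\le p/r\le2n$, we have $M\ge2$ and $\ell\ge\log M\ge\frac1{200}\log(p/r)$. The hypothesis then gives
\begin{equation}\label{sizes}
r\ge n^{0.49},\qquad r^2\ell\ge\delta n/200 .
\end{equation}

\emph{The symbol.} Let $a_k:=1-k/M$. The Fej\'er kernel $F(\theta):=1+2\sum_{k=1}^{M-1}a_k\cos k\theta$ satisfies $0\le F\le M$. Define
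\[
f(z):=\exp\Bigl(\frac r8\sum_{k=1}^{M-1}\frac{a_k}k\,(z^k-z^{-k})\Bigr)=\sum_{j\in\mathbb Z}f_jz^j .
\]
On $\TT$ this function has modulus one and winding number zero. From $\operatorname{Re}(z^k-z^{-k})=2\sinh(kx)\cos k\theta$ for $z=e^{x+i\theta}$, we get
\begin{equation}\label{logf}
\Bigl|\log|f(e^{x+i\theta})|-\frac{rx}8\bigl(F(\theta)-1\bigr)\Bigr|\le\frac r8M^3|x|^3,\qquad|x|\le1/M .
\end{equation}
Take $x_0:=M^{-2}$. Then $\log|f|\le rx_0/4$ on $|z|=e^{-x_0}$, and $\log|f|\le rMx_0/8\le sx_0/4$ on $|z|=e^{x_0}$. Cauchy's estimates give $|f_j|\le e^{-3|j|x_0/4}$ for $j<-r$ and for $j>s$. Since $rx_0\ge n^{0.47}$, the truncation $f^*:=\sum_{j=-r}^sf_jz^j$ differs from $f$ by $o(1)$ on the annulus $1\le|z|\le e^{1/r}$.

Let $b$ be a proper symbol in the ball with center $f^*/2$ and radius $\epsilon e^{-p/r}$. This ball lies in the unit ball. Let $|\lambda|\le\epsilon$ and put $c:=2(b-\lambda)$. By Bernstein's inequality, $|c-f|\le5\epsilon$ on the annulus. In particular $c$ has no zeros on $\TT$ and has winding number zero. So $|z_r|<1<|z_{r+1}|$, and
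\begin{equation}\label{Gbig}
\log G(c)=\mean{\log|c|}_1\ge-10\epsilon .
\end{equation}

\emph{The contour.} Put
\[
\psi(\theta):=\frac{\tau}{r\ell}\sum_{k=1}^{M-1}\frac{1-\cos k\theta}{k},\qquad g:=\frac r8\,\psi\,(F-1).
\]
Then $0\le\psi\le1/r$, $|\psi'|\le M/r=o(1)$ and $g\ge-1/8$. Moreover $\sum_{k<M}a_k/k=\ell-1+1/M\ge\ell/2$, so
\begin{equation}\label{gain}
\hat g_0=-\frac{\tau}{8\ell}\sum_{k=1}^{M-1}\frac{a_k}k\le-\frac\tau{16}.
\end{equation}
The contour $z=e^{\psi(\theta)+i\theta}$ lies in the annulus. On it, $\log|f|=g+o(1)$ by \eqref{logf}, and so $|f|\ge1/2$. Hence $|c(z)|\,|dz/z|\le e^{g(\theta)+11\epsilon}\,d\theta$.

For $z,w\in\TT$ we have $|z-w|^2=(z-w)(z^{-1}-w^{-1})$. With this substitution, \eqref{heine} becomes an $n$-fold contour integral of a Laurent polynomial, and we may move every variable to the new contour. For points $z,w$ on it with arguments $\theta,\theta'$,
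\[
\bigl|(z-w)(z^{-1}-w^{-1})\bigr|=4\sin^2\frac{\theta-\theta'}2+4\sinh^2\frac{\psi(\theta)-\psi(\theta')}2
\le|e^{i\theta}-e^{i\theta'}|^2\,e^{2P(\theta,\theta')},
\]
where
\[
P(\theta,\theta'):=\Bigl|\frac{\psi(\theta)-\psi(\theta')}{e^{i\theta}-e^{i\theta'}}\Bigr|^2 .
\]
It follows that
\begin{equation}\label{deformed}
|D_n(c)|\le e^{11\epsilon n}\,\mathbb E\,e^{\Sigma},\qquad\Sigma:=\sum_{j=1}^ng(\theta_j)+\sum_{j,l=1}^nP(\theta_j,\theta_l).
\end{equation}

\emph{The expectation.} For $k\ne0$, the quotient $(z^k-w^k)/(z-w)$ is a sum of $|k|$ monomials with coefficients $\pm1$, and different $k$ give different monomials. Thus $P$ is a trigonometric polynomial, and by \eqref{sizes} its mean is
\begin{equation}\label{cost}
\sum_{k\neq0}|k|\,|\hat\psi_k|^2=\frac{\tau^2}{2r^2\ell}\le\frac{100\tau^2}{\delta n}\le\frac{\tau}{32n}.
\end{equation}
Both $g$ and $P$ have degree at most $2M$ in each variable. The absolute values of their Fourier coefficients sum to at most $M$ and $M^2/r^2$, respectively. In particular, we always have $\Sigma\le nM+n^2M^2/r^2\le2n^{1.04}$.

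Consider the event that $|\sum_je^{ik\theta_j}|\le n^{0.6}$ for $1\le k\le2M$. On this event, \eqref{gain} and \eqref{cost} give
\[
\Sigma\le-\frac{\tau n}{16}+\frac{\tau n}{32}+Mn^{0.6}+\frac{M^2n^{1.6}}{r^2}=-\frac{\tau n}{32}+o(n).
\]
By \eqref{heine} and \eqref{szego}, $\mathbb E\exp\bigl(y\sum_j\cos(k\theta_j+\alpha)\bigr)\le e^{ky^2/4}$ for real $y$ and $\alpha$. Chernoff's bound, used for four values of $\alpha$, shows that $|\sum_je^{ik\theta_j}|>x$ has probability at most $4e^{-x^2/(2k)}$. So the event fails with probability at most $8M\exp(-n^{1.2}/(4M))\le\exp(-n^{1.1})$. We conclude that $\mathbb E\,e^\Sigma\le\exp(-\tau n/32+o(n))$.

Combining this with \eqref{Gbig} and \eqref{deformed}, we obtain for all $|\lambda|\le\epsilon$
\[
u_n(\lambda)-U(\lambda)=\frac1n\log|D_n(c)|-\log G(c)\le21\epsilon-\frac\tau{32}+o(1)\le-\frac\tau{64}.
\]
The disc $|\lambda|\le\epsilon$ has $dA$-measure $\epsilon^2/4$. By \eqref{potentials}, the theorem holds with $\gamma:=\tau\epsilon^2/256\le\epsilon$.
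\end{proof}

\begin{remark}
If $r=s$, then $M=2$ and $f(z)=\exp(\frac r{16}(z-z^{-1}))$ is the generating function of the Bessel functions $J_k(r/8)$. The center of the ball is then the symbol \eqref{bessel}, and its radius does not depend on $n$.
\end{remark}

Together, the two theorems identify the threshold, including the logarithmic factor.

\begin{corollary}\label{iff}
Let $r,s\ge1$ depend on $n$ with $p=o(n)$. The following are equivalent.
\begin{enumerate}
\item[(i)] $m^2\log(p/m)=o(n)$.
\item[(ii)] Whenever $b^{(n)}$ is uniformly distributed in a ball of radius $\sigma_n$ contained in the unit ball of $\LL$, with $m\log(1/\sigma_n)=o(n)$, we have $d(\mu_n(b^{(n)}),\mu(b^{(n)}))\to0$ in probability.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem \ref{main} with $\epsilon=e^{-\sqrt n}$ shows that (i) implies (ii). If (i) fails, then Theorem \ref{sharp} applies along a subsequence with a fixed $\delta$. The balls that it provides satisfy $m\log(1/\sigma_n)=m\log(1/\gamma)+p=o(n)$, so (ii) fails.
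\end{proof}

\section{Conclusion}\label{secconc}

For generic symbols bounded by $1$, Hirschman's measure describes the eigenvalue distribution of $T_n(b)$ as soon as $n$ exceeds both bandwidths and is large compared with $m^2\log(p/m)$. The latter quantity cannot be replaced by one of smaller order. For computations of limit sets of high degree, this means that the smaller of the two bandwidths matters most. A generic Hessenberg matrix of large size is close to its limit law even when it is full, whereas a matrix with two bandwidths equal to $r$ may need a size much larger than $r^2$.

Our results concern the distribution of the eigenvalues, and do not exclude a vanishing proportion of outliers. Two further questions remain open: whether exceptional symbols exist when $\Xi\to0$ and $p=o(n)$, and which law replaces $\mu(b)$ when $\Xi$ is of order one.

\end{document}
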